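# Three Line Segments Connect Noise-Stable Solutions of Multilayer Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained deep nets can often be joined by a low-loss polygonal path with very few pieces. Kuditipudi et al. (2019) proved that two $\epsilon$-noise stable ReLU networks of depth $d$ are joined by a path with 10 line segments along which the loss rises by $\widetilde O(\epsilon)$.

We show that three segments suffice at every depth. The loss rises by at most $C\epsilon$, where $C$ does not depend on the width or the sample size, and no smoothness assumption is needed. Three cannot be replaced by two: there are arbitrarily noise-stable global minima between which every two-segment path has a constant barrier. The constant $C$ is exponential in the depth. With five segments, or four at a slightly higher dropout rate, we remove it and lower the barrier to $\widetilde O(\epsilon/\sqrt d)$.

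## 1 Introduction

The straight line between two independently trained networks usually passes through a region of high loss. Garipov et al. (2018) and Draxler et al. (2018) found that a simple detour avoids this region, and that a single bend is often enough. This phenomenon is called *mode connectivity*. A theory of it should account both for the existence of the paths and for their simplicity.

For multilayer ReLU nets, Kuditipudi et al. (2019, Theorem 2) derived mode connectivity from *noise stability*. Their path has 10 segments and barrier $\widetilde O(\epsilon)$. Here $\epsilon$ is of order $h^{-1/2}$ for networks of width $h$ whose depth and stability parameters are fixed. To our knowledge, this count has been lowered only for two-layer nets, for linear nets, or after permuting the units of one endpoint. We show that the smallest count for which such a theorem holds is three.

| Result | Segments | Barrier | Assumption |
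|---|---|---|---|
| Kuditipudi et al. | 10 | $\widetilde O(\epsilon)$ | noise stability at dropout rate $3/4$ |
| Theorem 2 | 5 | $\widetilde O(\epsilon/\sqrt d)$ | the same |
| Theorem 2 | 4 | $\widetilde O(\epsilon/\sqrt d)$ | the same, at any fixed rate above $3/4$ |
| Corollary 1 | **3** | $C\epsilon$ | the same, without interlayer smoothness |
| Theorem 3 | 2 | can be at least $2/5$ | two layers, $\epsilon$ arbitrarily small |

First, in Section 3 we construct a three-segment path between *any* two networks and bound its barrier by a norm of the endpoints. Earlier paths first empty some hidden units and then write the other network into them. Ours does both on the same segment.

Then, in Section 4 we apply the construction to noise-stable networks. It recovers the rate $h^{-1/2}$ without logarithmic factors, but its constant is exponential in $d$. We therefore also give paths with four and five segments whose barrier improves on the ten-segment bound by a factor $\sqrt d$.

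Finally, in Section 5 we show that noise stability does not imply connectivity with two segments. For two-layer nets this holds for every choice of bend. For deeper nets we prove it for bends of bounded norm, and we leave unbounded bends open.

### 1.1 Related work

Noise stability was introduced by Arora et al. (2018) to study generalization. Kuditipudi et al. (2019) adapted it to dropout noise. They also showed that dropout stability alone gives a path with $O(d)$ segments. Nguyen et al. (2021) weakened that assumption, again with a path built one layer at a time. Shevchenko and Mondelli (2020) proved that SGD finds dropout-stable solutions in the mean-field regime, and obtained seven segments for two-layer nets.

The closest work on the number of segments is Lin et al. (2024). For wide linear networks they prove that three segments always suffice and that two almost always do. They also give an antipodal pair of two-layer linear networks for which two segments fail, and our two-layer lower bound adapts this example. For two-layer ReLU students of an orthonormal teacher, with fixed output weights, they obtain four segments for all minima and two for typical ones. Their theorems do not cover deep nonlinear nets.

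Ferbach et al. (2024) connect wide networks by a single segment after permuting hidden units, whereas our endpoints are fixed. Ito et al. (2026) study interpolations that behave like exponentially weighted ensembles, so that their outputs need a temperature correction. Our paths face a similar loss of scale and correct it inside the network. Other work bounds barriers without minimizing the number of pieces, either for shallow nets (Freeman and Bruna, 2017; Baturin, 2026) or for nets wider than the sample size (Nguyen, 2019).

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[n]=\{1,\dots,n\}$. Column $a$ of a matrix $W$ is $[W]_a$. The symbol $\widetilde O$ hides logarithmic factors.

**Neural network.** We use the model of Kuditipudi et al. A network of depth $d\ge2$ is a tuple $\theta=(A_1,\dots,A_d)$ with $A_i\in\mathbb R^{h_i\times h_{i-1}}$. On input $x$ it computes
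$$x^1=A_1x,\qquad x^i=A_i\phi(x^{i-1})\quad(2\le i\le d),\qquad f_\theta(x)=x^d,$$
where $\phi$ is the ReLU. Let $h=\min_{1\le i<d}h_i$. The two networks to be connected are $\theta^A=(A_i)$ and $\theta^B=(B_i)$, and they have the same architecture.

**Loss and barrier.** Let $S$ be a finite training set, and let $\mathbb E_x$ denote the average over $S$. The loss is $L(f)=\mathbb E_x\,\ell(y,f(x))$, where $\ell$ is convex and $\beta$-Lipschitz in its second argument. The **barrier** of a path $\pi$ from $\theta^A$ to $\theta^B$ is
$$\max_t L(f_{\pi(t)})-\max\{L(f_{\theta^A}),L(f_{\theta^B})\}.$$

## 3 Connectivity with three segments

In this section we control the barrier by a single quantity, which is small when no individual hidden unit matters much.

**Definition 1 (Unit influence).** The **unit influence** of $\theta=(A_i)$ is
$$\Gamma(\theta)=\mathbb E_x\sum_{i=1}^{d-1}\|\phi(x^i)\|_\infty\prod_{j=i+1}^d\|A_j\|_F .$$

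For example, fix the depth and output dimension and consider the mean-field scaling. There all hidden widths equal $h$, activations are $O(1)$, and the entries of $A_2,\dots,A_d$ are $O(1/h)$. Then $\Gamma=O(h^{-1/2})$.

**Theorem 1.** *For any two networks $\theta^A$ and $\theta^B$ there are networks $P$ and $Q$ such that the three-segment path $\theta^A\to P\to Q\to\theta^B$ has barrier at most*
$$8^d\,d^{3/2}\,\beta\,\max\{\Gamma(\theta^A),\Gamma(\theta^B)\}.$$
*Moreover, $\|P_i\|_F\le2^d(d+3)^2\|A_i\|_F$ and $\|Q_i\|_F\le2^d(d+3)^2\|B_i\|_F$ for all $i$.*

The construction has three ingredients.

**Colors.** Let $K=d+3$. Give every hidden unit an independent uniform color from $\{0,1,\dots,d,\circ,\star\}$. Let $D_i^\gamma$ be the diagonal projection onto the units of color $\gamma$ in layer $i$. For $0\le k\le d$ put
$$R_0^k=I,\qquad R_i^k=K(D_i^k-D_i^\circ)\quad(1\le i<d).$$
Thus $R_i^k$ compares color $k$ with the reference color $\circ$. When the two colors behave alike, a weight matrix applied after $R_i^k$ produces only mean-zero noise. This lets us insert weights of $\theta^B$ while $\theta^A$ is still in use.

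**Streams.** Each color $k\in\{0,\dots,d\}$ carries a subsampled copy of one endpoint, which we call stream $k$. We store $k$ of its layers in $Q$ and the other $d-k$ in $P$.

To choose them, list the layers in the following order: first those $i\ge2$ with $\|A_i\|_F<\|B_i\|_F$, then layer 1, then the rest. Let $H_k$ be the set of the first $k$ layers in this list. Put $W^k=\theta^B$ if $1\in H_k$, and $W^k=\theta^A$ otherwise. The ordering guarantees
$$\|W_i^k\|_F\le\|A_i\|_F\ \text{ if } i\notin H_k,\qquad \|W_i^k\|_F\le\|B_i\|_F\ \text{ if } i\in H_k.\tag{1}$$
The layers of stream $k$ are
$$T_i^k=D_i^kW_i^kR_{i-1}^k\quad(i<d),\qquad T_d^k=\binom dk W_d^kR_{d-1}^k .$$

**Scale correction.** The units of color $\star$ keep the output from shrinking on the two outer segments. Let $n_i=\#\{k:H_k\cap[i]=\emptyset\}$ and $n_i'=\#\{k:[i]\subseteq H_k\}$. For $i<d$ put
$$Z_i^A=D_i^\star A_i\big(KI+(K-n_i)R_{i-1}^0\big),\qquad Z_i^B=D_i^\star B_i\big(KI+(K-n_i')R_{i-1}^d\big),$$
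and let $Z_d^A=Z_d^B=0$. The two bends are
$$P_i=Z_i^A+\sum_{k:\,i\notin H_k}T_i^k,\qquad Q_i=Z_i^B+\sum_{k:\,i\in H_k}T_i^k .\tag{2}$$

Below, $\mathbb E$ denotes expectation over the colors. On the middle segment the streams do not interact, and the output is an exact convex combination of theirs.

**Lemma 1.** *There are functions $f_0,\dots,f_d$, depending on the colors, such that for all $t\in[0,1]$*
$$f_{(1-t)P+tQ}=\sum_{k=0}^d\binom dk t^k(1-t)^{d-k}f_k,$$
*and $\mathbb E\,\mathbb E_x\|f_k(x)-f_{W^k}(x)\|\le\sqrt K\,\Gamma(W^k)$ for every $k$.*

On the first segment, the correction makes the average scale of layer $i$ equal to $1+t+\dots+t^i$. The original top layer has weight $1-t$, so it contributes about $(1-t^d)f_{\theta^A}$. Stream 0 supplies the missing $t^df_{\theta^A}$. The other streams contribute only noise.

**Lemma 2.** *We have*
$$\mathbb E\,\mathbb E_x\max_{0\le t\le1}\|f_{(1-t)\theta^A+tP}(x)-f_{\theta^A}(x)\|\le(2^d+1)4^{d-2}(d+1)\sqrt K\,\Gamma(\theta^A).$$
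*The same holds with $(\theta^B,Q)$ in place of $(\theta^A,P)$.*

Theorem 1 follows by fixing a coloring that is no worse than average. The proofs are in Appendix A.

## 4 Short paths between noise-stable optima

In Section 4.1 we recall the assumption of Kuditipudi et al. and show that it bounds the unit influence. In Section 4.2 we use its interlayer conditions to improve the dependence on depth.

### 4.1 Noise stability bounds unit influence

For $i\le j$, let $M^{i,j}$ be the map computed by the network from the pre-activations of layer $i$ to those of layer $j$. Let $J^{i,j}$ be its Jacobian at $x^i$, so that $J^{i,j}x^i=x^j$.

**Definition 2 (Arora et al., 2018; Kuditipudi et al., 2019).** The **layer cushion**, **minimal interlayer cushion** and **activation contraction** are
$$\mu_i=\min_{x\in S}\frac{\|x^i\|}{\|A_i\|_F\|\phi(x^{i-1})\|},\qquad \mu_{i\to}=\min_{x\in S,\ j\ge i}\frac{\|x^j\|}{\|J^{i,j}\|\|x^i\|},\qquad c=\max_{x\in S,\ 1\le i<d}\frac{\|x^i\|}{\|\phi(x^i)\|}.$$
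We write $\mu=\min_{i\ge2}\mu_i$, $\mu_*=\min_{i\ge2}\mu_i\mu_{i\to}$ and $F=\max_{x\in S}\|f_\theta(x)\|$. Note that $\mu_*\le\mu\le1\le c$.

Dropout at rate $p$ multiplies each column of $A_2,\dots,A_d$ independently by $0$ with probability $p$, and by $r=1/(1-p)$ otherwise. Call the result $\hat\theta=(A_1,\hat A_2,\dots,\hat A_d)$, and put $\Delta_k=\hat A_k-A_k$. Its **mask** is the set of hidden units whose outgoing columns are kept. For $j\ge i$, let $\hat x_i^j(t)$ be the pre-activation at layer $j$ when $A_k$ is replaced by $A_k+t\Delta_k$ for all $2\le k\le i$.

**Definition 3 (Noise stability; Kuditipudi et al., 2019).** Fix a constant $\kappa\ge1$. A network is **$\epsilon$-noise stable at rate $p$** if
$$\frac{\beta\,c\,d^{3/2}F}{\mu_*\sqrt h}\le\epsilon,$$
and with probability at least $1/2$ the following hold for all $x\in S$ and $t\in[0,1]$.

- *Interlayer smoothness.* For $2\le i\le j\le d$ and $v\in\{\hat x_i^i(t),\hat x_{i-1}^i(t)\}$,
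$$\|M^{i,j}(v)-J^{i,j}v\|\le\frac{\|v-x^i\|\,\|x^j\|}{3d\,\|x^i\|}.\tag{3}$$
- *Flatness.* For $1\le i<d$,
$$\|\phi(\hat x_i^i(t))\|_\infty\le\kappa\,\|\phi(\hat x_i^i(t))\|/\sqrt{h_i}.\tag{4}$$

The original definition also asks that $h=\widetilde\Omega(1)$, and it leaves $p$ implicit. The ten-segment theorem uses $p=3/4$.

At $t=0$, condition (4) is a deterministic statement about the network itself. The following corollary needs only this case of (4), and does not need (3).

**Corollary 1.** *Any two $\epsilon$-noise stable networks are joined by a path with three line segments and barrier at most $C\epsilon$. Here $C=\kappa\,d\,8^d(c/\mu)^{d-2}$, where $c/\mu$ is the larger of its values for the two networks.*

### 4.2 A smaller barrier with four or five segments

The next theorem improves the segment count and the barrier together.

**Theorem 2.** *Fix $p\in[3/4,1)$, and let $\theta^A$ and $\theta^B$ be $\epsilon$-noise stable at rate $p$. They are joined by a path with at most five line segments and barrier*
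$$O\!\left(\frac{\epsilon}{d}\sqrt{d\log(2h)+\log|S|}\right)=\widetilde O\big(\epsilon/\sqrt d\,\big),$$
*where the constant depends only on $p$ and $\kappa$. If $p>3/4$ and $h\ge\log(20d)/(2(p-3/4)^2)$, then four segments suffice.*

As in Kuditipudi et al., the first and last segments join each endpoint to a dropout version of itself. We sharpen their Lemma 3 by treating the errors from all layers as one martingale. Put
$$\sigma=\frac{2r\kappa c}{\mu_*}\sqrt{\frac dh},\qquad \lambda=\sqrt{2\log\big(120\,|S|\,d^4h^{(d+1)/2}\big)},\qquad\eta=6\sigma\lambda .$$

**Lemma 3.** *Let $\theta$ be $\epsilon$-noise stable at rate $p$, and suppose $\eta\le1$. With probability at least $9/20$,*
$$\|f_{(1-t)\theta+t\hat\theta}(x)-f_\theta(x)\|\le\eta\,\|f_\theta(x)\|\qquad\text{for all }x\in S,\ t\in[0,1].$$

Five of the ten original segments are spent on permuting units. We avoid them by choosing the two masks to be disjoint. The success probability in Lemma 3 is too small for a union bound, so we use a standard eigenvalue argument from the theory of intersecting families (see Friedgut, 2008).

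**Lemma 4.** *Let a random subset of a finite set contain each element independently with probability $q\in(0,1/4]$. If two families $\mathcal F$ and $\mathcal G$ of subsets each have probability at least $2/5$, then some $U\in\mathcal F$ and $V\in\mathcal G$ are disjoint.*

**Lemma 5.** *Let $\hat\theta^A$ and $\hat\theta^B$ be dropout networks with disjoint masks.*

*(a) They are joined by three segments with barrier zero.*

*(b) If each mask contains at most a quarter of every hidden layer, then for every $\delta>0$ they are joined by two segments with barrier at most $\delta$.*

Part (a) uses the two elementary moves of Kuditipudi et al. Part (b) uses a version of the scale correction from Section 3, and its bend may have large norm. The proofs are in Appendix B.

## 5 Modes that two segments cannot connect

We now show that Theorem 1 and Corollary 1 are false with one bend in place of two.

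**Theorem 3.** *Let $\ell(y,\hat y)=|y-\hat y|$. For every $d\ge2$ and every even $h$ there are a training set of at most four points and two zero-loss networks, with all hidden widths equal to $h$, that have the following properties. Their layer norms $\|A_i\|_F,\|B_i\|_F$ and their parameters $c,\kappa,1/\mu_*$ are bounded by absolute constants. They are $O(d^{3/2}/\sqrt h)$-noise stable at every rate. Furthermore:*

*(a) If $d=2$, every two-segment path between them has barrier at least $2/5$.*

*(b) If $d\ge3$ and $R\ge1$, every two-segment path whose bend $(C_1,\dots,C_d)$ satisfies $\max_i\|C_i\|\le R$ has barrier at least $b_d/R^2$. Here $b_d>0$ depends only on $d$.*

For these pairs, at fixed depth, the path of Theorem 1 has bounded norm and barrier $O(h^{-1/2})$. So among paths of bounded norm, three is the optimal number of segments at every depth. An explanation of the one-bend paths found in practice must therefore use more than noise stability. The examples are given in Appendix C.

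## A Proofs for connectivity with three segments

For a random continuous function $e:[0,1]\to\mathbb R^n$, let $\bar e$ be the vector with entries $\bar e_a=\max_t|e_a(t)|$, and put $\|e\|_*=\mathbb E\|\bar e\|$. This quantity satisfies the triangle inequality, and it bounds $\mathbb E\max_t\|e(t)\|$. Using it lets us control a whole segment without a union bound.

**Lemma 6.** *Let $D=D_i^\gamma$, and let $W$ be a fixed matrix with $h_i$ columns.*

*(a) For a fixed vector $v$, we have $\mathbb E\|W(KD-I)v\|\le\sqrt K\,\|W\|_F\|v\|_\infty$.*

*(b) If $e$ is independent of the colors in layer $i$, then $\|KWDe\|_*\le\|W\|_F\|e\|_*$.*

**Proof.** The variables $KD_{aa}-1$ are independent, with mean zero and variance $K-1$. So the second moment in (a) equals $(K-1)\sum_av_a^2\|[W]_a\|^2$, which gives the claim.

For (b), the vector of coordinatewise maxima of $|KWDe(t)|$ has norm at most $\sum_aKD_{aa}\bar e_a\|[W]_a\|$. Given $e$, this sum has expectation $\sum_a\bar e_a\|[W]_a\|\le\|W\|_F\|\bar e\|$. ∎

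**Proof of Lemma 1.** Rows of color $\circ$ vanish in both $P$ and $Q$, so these units output zero on the whole segment. Units of color $\star$ feed only units of color $\star$, so they do not affect the output. Hence each stream evolves on its own.

Layer $i$ of stream $k$ is multiplied by $t$ if $i\in H_k$, and by $1-t$ otherwise. Since $|H_k|=k$, positive homogeneity gives the stated formula with $f_k(x)=v^d$, where
$$v^1=W_1^kx,\qquad v^{i+1}=KW_{i+1}^kD_i^k\phi(v^i).$$

Let $x^i$ denote the pre-activations of $W^k$. Then $v^1=x^1$ and
$$v^{i+1}-x^{i+1}=KW_{i+1}^kD_i^k\big(\phi(v^i)-\phi(x^i)\big)+W_{i+1}^k(KD_i^k-I)\phi(x^i).$$
The vector $v^i$ depends only on the colors below layer $i$. Lemma 6 therefore gives
$$\mathbb E\|v^{i+1}-x^{i+1}\|\le\|W_{i+1}^k\|_F\Big(\mathbb E\|v^i-x^i\|+\sqrt K\|\phi(x^i)\|_\infty\Big).$$
Iterating and averaging over $x$ proves the lemma. ∎

**Proof of Lemma 2.** Fix $x$, and let $x^i$ be the pre-activations of $\theta^A$. Let $z^i=z^i(t)$ be the post-activations of $(1-t)\theta^A+tP$, with $z^0=x$. For $1\le i\le d$ define
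$$g^i=A_iz^{i-1},\qquad s^{i,k}=\mathbf 1[i\notin H_k]\,W_i^kR_{i-1}^kz^{i-1}.$$
By (2), for $i<d$ we have $z^i=\sum_\gamma D_i^\gamma\phi(y^{i,\gamma})$, where
$$\begin{aligned}
y^{i,\circ}&=(1-t)g^i,\\
y^{i,k}&=(1-t)g^i+t\,s^{i,k}\qquad(0\le k\le d),\\
y^{i,\star}&=(1-t+tK)g^i+t(K-n_i)s^{i,0}.
\end{aligned}\tag{5}$$
All these vectors depend only on the colors below layer $i$.

*The noiseless trajectory.* Let $m_i=1+t+\dots+t^i$ and $\chi_i^k=\mathbf 1[H_k\cap[i]=\emptyset]$. We compare $g^i$ with $m_{i-1}x^i$, and $s^{i,k}$ with $\chi_i^kt^{i-1}x^i$. Put
$$\mathcal E_i=\max\Big\{\|g^i-m_{i-1}x^i\|_*,\ \max_k\|s^{i,k}-\chi_i^kt^{i-1}x^i\|_*\Big\}.$$
Since $1\notin H_k$ implies $W^k=\theta^A$, we have $\mathcal E_1=0$.

Fix $i<d$. Substituting the comparison values into (5) gives the vectors $\alpha^\gamma x^i$, where
$$\alpha^\circ=1-t^i,\qquad\alpha^k=1-t^i+\chi_i^kt^i,\qquad\alpha^\star=1-t^i+tKm_{i-1}+(K-n_i)t^i .$$
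These numbers are nonnegative. Since $\sum_k\chi_i^k=n_i$, their average is
$$\frac1K\sum_\gamma\alpha^\gamma=1+t\,m_{i-1}=m_i.\tag{6}$$
In particular $\alpha^\star\le Km_i\le Kd$. Every other $\alpha^\gamma$ is at most 1.

Write $\phi(y^{i,\gamma})=\alpha^\gamma\phi(x^i)+e^\gamma$. In each coordinate $|e^\gamma|\le|y^{i,\gamma}-\alpha^\gamma x^i|$. So (5) gives
$$\|e^\circ\|_*\le\mathcal E_i,\qquad\|e^k\|_*\le2\mathcal E_i,\qquad\|e^\star\|_*\le2K\mathcal E_i.\tag{7}$$

*From layer $i$ to layer $i+1$.* Put $\nu_i=\sqrt K\|\phi(x^i)\|_\infty$. By (6),
$$g^{i+1}-m_ix^{i+1}=\frac1K\sum_\gamma\alpha^\gamma A_{i+1}(KD_i^\gamma-I)\phi(x^i)+\frac1K\sum_\gamma KA_{i+1}D_i^\gamma e^\gamma .$$
In the first sum only the scalars $\alpha^\gamma$ depend on $t$, and $\frac1K\sum_\gamma\max_t\alpha^\gamma\le d+1$. By Lemma 6 and (7),
$$\|g^{i+1}-m_ix^{i+1}\|_*\le\|A_{i+1}\|_F\big((d+1)\nu_i+4\mathcal E_i\big).$$

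Now consider $s^{i+1,k}$. If $i+1\in H_k$, then both it and $\chi_{i+1}^k$ vanish. Otherwise write $W=W_{i+1}^k$, so that
$$\begin{aligned}
s^{i+1,k}={}&(\alpha^k-\alpha^\circ)W\phi(x^i)\\
&+\alpha^kW(KD_i^k-I)\phi(x^i)-\alpha^\circ W(KD_i^\circ-I)\phi(x^i)\\
&+KWD_i^ke^k-KWD_i^\circ e^\circ .
\end{aligned}$$
Here $\alpha^k-\alpha^\circ=\chi_i^kt^i=\chi_{i+1}^kt^i$, and $\chi_i^k=1$ implies $W=A_{i+1}$. So the first term equals $\chi_{i+1}^kt^ix^{i+1}$. By (1), Lemma 6 and (7), the remaining terms have $\|\cdot\|_*$-norm at most $\|A_{i+1}\|_F(2\nu_i+3\mathcal E_i)$.

We conclude that $\mathcal E_{i+1}\le\|A_{i+1}\|_F\big((d+1)\nu_i+4\mathcal E_i\big)$. Iterating and averaging over $x$ gives
$$\mathbb E_x\,\mathcal E_d\le4^{d-2}(d+1)\sqrt K\,\Gamma(\theta^A).$$

*The output.* The network outputs $(1-t)g^d+t\sum_k\binom dks^{d,k}$. Only $k=0$ has $\chi_d^k=1$. The comparison value of the output is therefore
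$$\big((1-t)m_{d-1}+t^d\big)x^d=x^d .$$
The error has $\|\cdot\|_*$-norm at most $(1+2^d)\mathcal E_d$, which proves the first claim.

For the second claim, exchange $A$ and $B$, replace each $H_k$ by its complement, and let stream $d$ play the role of stream 0. This turns $P$ into $Q$ and $n_i$ into $n_i'$. The same argument applies, using the second half of (1). ∎

**Proof of Theorem 1.** Let $\Gamma=\max\{\Gamma(\theta^A),\Gamma(\theta^B)\}$. For a given coloring, let $X_A$ and $X_B$ be the two quantities $\mathbb E_x\max_t\|\cdot\|$ in Lemma 2. Let $Y_k=\mathbb E_x\|f_k(x)-f_{W^k}(x)\|$.

On the outer segments the loss rises by at most $\beta X_A$ and $\beta X_B$. On the middle segment, convexity bounds the loss by $\max_kL(f_k)$, and $L(f_k)\le L(f_{W^k})+\beta Y_k$. So the barrier is at most $\beta(X_A+X_B+\sum_kY_k)$. By Lemmas 1 and 2, its expectation is at most
$$\beta\,(d+1)\sqrt{d+3}\,\big(2(2^d+1)4^{d-2}+1\big)\,\Gamma\le\beta\cdot3d^{3/2}\cdot\frac{8^d}{5}\cdot\Gamma .$$
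Some coloring achieves this bound.

Finally, $\|R_i^k\|\le K$ and $1\le n_i<K$. By (1) and (2), $\|P_i\|_F\le2K^2\|A_i\|_F$ for $i<d$, and $\|P_d\|_F\le2^dK\|A_d\|_F$. The bounds for $Q$ follow in the same way. ∎

## B Proofs for short paths between noise-stable optima

**Proof of Corollary 1.** By Definition 2, $\|A_j\|_F\|\phi(x^{j-1})\|\le\|x^j\|/\mu$ for $j\ge2$, and $\|x^j\|\le c\|\phi(x^j)\|$ for $j<d$. Combining these with (4) at $t=0$ gives
$$\|\phi(x^i)\|_\infty\prod_{j>i}\|A_j\|_F\le\frac{\kappa}{\sqrt h}\cdot\frac{c^{d-i-1}}{\mu^{d-i}}\,F .$$
Hence $\Gamma(\theta)\le\kappa d\,(c/\mu)^{d-2}F/(\mu\sqrt h)$. Since $\beta d^{3/2}F/(\mu\sqrt h)\le\epsilon$, the claim follows from Theorem 1. ∎

**Proof of Lemma 3.** Put $G=c/\mu_*$. Applying the activation contraction, the layer cushion and the interlayer cushion in turn gives
$$\|J^{k,j}\|\,\|A_k\|_F\,\|x^{k-1}\|\le G\|x^j\|\qquad(2\le k\le j\le d).\tag{8}$$
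Let $w^k(t)$ be $\phi(\hat x_k^k(t))$ with every coordinate capped at $2\kappa\|x^k\|/\sqrt h$. For $2\le i\le j\le d$ define
$$N_i^j(t)=\sum_{k=2}^iJ^{k,j}\Delta_kw^{k-1}(t).$$

*Bounding $N_i^j(t)$ for fixed $t$.* Let $\delta_{k,a}\in\{0,r\}$ be the multiplier of column $a$ of $A_k$, and reveal these variables in order of increasing $k$. The vector $w^{k-1}$ depends only on $\hat A_2,\dots,\hat A_{k-1}$. So $N_i^j(t)$ is a sum of martingale differences $(\delta_{k,a}-1)\,w_a^{k-1}J^{k,j}[A_k]_a$.

Each difference has norm at most $2r\kappa\|x^{k-1}\|\|J^{k,j}\|\|[A_k]_a\|/\sqrt h$. By (8), the squares of these bounds sum to at most $\sigma^2\|x^j\|^2$. Lemma 7 gives
$$\Pr\big[\|N_i^j(t)\|>\lambda\sigma\|x^j\|\big]\le2e^{-\lambda^2/2}.\tag{9}$$

*Bounding $N_i^j(t)$ for all $t$.* The assumption $\eta\le1$ implies $rG\le\sqrt h$. Both $\Delta_k$ and $A_k+t\Delta_k$ have norm at most $r\|A_k\|$. By induction and (8) with $j=k$, the vector $\hat x_k^k(t)$ has norm at most $(rG)^{k-1}\|x^k\|$, and its Lipschitz constant in $t$ is at most $(k-1)(rG)^{k-1}\|x^k\|$. Capping is 1-Lipschitz, so by (8) the function $N_i^j$ is $d^2h^{d/2}\|x^j\|$-Lipschitz.

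Take a grid in $[0,1]$ with spacing at most $d^{-2}h^{-(d+1)/2}$ and at most $3d^2h^{(d+1)/2}$ points. Apply (9) at every grid point, for every $x\in S$ and every pair $(i,j)$. By the choice of $\lambda$, the total failure probability is at most $1/20$. Outside this event,
$$\|N_i^j(t)\|\le(\lambda\sigma+h^{-1/2})\|x^j\|\le\frac\eta3\|x^j\|\qquad\text{for all }x,t,i,j.\tag{10}$$

*Induction over layers.* With probability at least $9/20$, conditions (3), (4) and (10) all hold. Assume this, fix $x$ and $t$, and put
$$E_i=\max_{k\le i,\ j\ge k}\|\hat x_k^j-x^j\|/\|x^j\| .$$
Then $E_1=0$. Suppose $E_{i-1}\le\eta\le1$. For $k<i$ we have $\|\hat x_k^k\|\le2\|x^k\|$, so by (4) the cap is inactive and $w^k=\phi(\hat x_k^k)$.

For $2\le k\le i$ it follows that $\hat x_k^k-\hat x_{k-1}^k=t\Delta_kw^{k-1}$. Telescoping over layers, as in Arora et al. (2018), gives for $2\le i'\le i$ and $j\ge i'$
$$\hat x_{i'}^j-x^j=tN_{i'}^j+\sum_{k=2}^{i'}\Big[(M^{k,j}-J^{k,j})(\hat x_k^k)-(M^{k,j}-J^{k,j})(\hat x_{k-1}^k)\Big].$$
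By (3), the sum has norm at most $\frac23E_i\|x^j\|$. With (10) we get $E_i\le\frac\eta3+\frac23E_i$, that is, $E_i\le\eta$. The case $i=d$ is the lemma. ∎

**Proof of Lemma 4.** Independently for each element, put it in $U$ with probability $q$, in $V$ with probability $q$, and in neither otherwise. Then $U$ and $V$ are disjoint, and each has the given distribution.

The functions $\psi_I(U)=\prod_{a\in I}\frac{\mathbf 1[a\in U]-q}{\sqrt{q(1-q)}}$ form an orthonormal basis, and
$$\mathbb E[\psi_I(U)\psi_{I'}(V)]=\mathbf 1[I=I']\Big(\frac{-q}{1-q}\Big)^{|I|}.$$
Expand the indicators of $\mathcal F$ and $\mathcal G$ in this basis. Each has variance at most $1/4$, and $q/(1-q)\le1/3$. By Cauchy–Schwarz,
$$\Pr[U\in\mathcal F,\ V\in\mathcal G]\ge\frac4{25}-\frac13\cdot\frac14>0 .$$
So a disjoint pair exists. ∎

**Proof of Lemma 5.** Let $U$ and $V$ be the masks of $\hat\theta^A$ and $\hat\theta^B$.

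(a) Consider the hidden-layer weights whose rows in $U$ come from $\hat\theta^A$, whose rows in $V$ come from $\hat\theta^B$, and whose other rows vanish. On the first segment, move the hidden layers of $\hat\theta^A$ to these weights. The output is constant, because the top layer and the rows in $U$ read no hidden unit outside $U$. On the second segment, move the top layer from $\hat A_d$ to $\hat B_d$. The output is a convex combination of $f_{\hat\theta^A}$ and $f_{\hat\theta^B}$. On the third, move the hidden layers to those of $\hat\theta^B$. The output is again constant.

(b) Choose sets of units $U'$ and $V'$ that have the same sizes as $U$ and $V$ in each layer, so that all four sets are disjoint. Let $\bar A_i$ be layer $i$ of $\hat\theta^A$ with all hidden units outside $U$ deleted, and define $\bar B_i$ likewise. In the block order $(U,U',V,V')$, with all other weights zero, put
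$$C_1=\begin{bmatrix}2\bar A_1\\ \bar A_1\\2\bar B_1\\ \bar B_1\end{bmatrix},\qquad
C_i=\begin{bmatrix}\bar A_i&\bar A_i&0&0\\0&\bar A_i&0&0\\0&0&\bar B_i&\bar B_i\\0&0&0&\bar B_i\end{bmatrix}\ \ (1<i<d),\qquad
C_d=\begin{bmatrix}0&\bar A_d&0&0\end{bmatrix}.$$

Suppose first that the rows of both endpoints in $U'\cup V'$ vanish. Consider the point $(1-t)\hat\theta^B+tC$. In layer $i$, the blocks $U'$ and $V'$ carry $t^i$ times the activations of $\bar A$ and $\bar B$, respectively.

The block $V$ carries $m_i=1+t+\dots+t^i$ times the activations of $\bar B$. Indeed, its first layer is $(1+t)\bar B_1$, and each later layer reads $V$ with weights $\bar B_i$ and $V'$ with weights $t\bar B_i$. The output is therefore
$$(1-t)m_{d-1}f_{\hat\theta^B}+t^df_{\hat\theta^A}=(1-t^d)f_{\hat\theta^B}+t^df_{\hat\theta^A}.$$
The same computation on the segment from $\hat\theta^A$ to $C$ gives the constant output $f_{\hat\theta^A}$. By convexity the barrier is zero.

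In general, let $\Lambda>0$. Form the bend $C^\Lambda$ from $C$ by multiplying the incoming weights of each unit of $U'\cup V'$ by $\Lambda$ and dividing its outgoing weights by $\Lambda$. Apply the inverse rescaling to the whole path $\hat\theta^A\to C^\Lambda\to\hat\theta^B$. This linear map changes no network function, and it sends $C^\Lambda$ to $C$.

At the endpoints the outgoing weights of $U'\cup V'$ are zero, so the map only divides the rows in $U'\cup V'$ by $\Lambda$. As $\Lambda\to\infty$, the rescaled path converges uniformly to a path of the kind just analyzed. By continuity, its barrier is at most $\delta$ for large $\Lambda$. ∎

**Proof of Theorem 2.** Put $b=12r\kappa\lambda\epsilon/d$, which has the order stated in the theorem. By Definition 3, each endpoint satisfies $\beta\eta F\le b$.

Suppose $\eta>1$ for one endpoint, say $\theta^A$. Use the path $\theta^A\to0\to\theta^B$. We have $f_{s\theta}=s^df_\theta$ for $s\ge0$, so by convexity the loss on this path is largest at one of its three vertices. Moreover $L(0)\le L(f_{\theta^A})+\beta F\le L(f_{\theta^A})+b$. So the barrier is at most $b$.

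Otherwise Lemma 3 applies to both endpoints. By Lemma 4 with $q=1-p$, we can choose disjoint masks for which its conclusion holds. On the segments $\theta^A\to\hat\theta^A$ and $\theta^B\to\hat\theta^B$ the loss rises by at most $b$. Lemma 5(a) completes a five-segment path.

Under the additional assumptions, Hoeffding's inequality shows that a mask contains more than a quarter of some layer with probability at most $d\,e^{-2(p-3/4)^2h}\le1/20$. After discarding these masks, each family still has probability at least $2/5$. Lemma 4 and Lemma 5(b) with $\delta=b$ give a four-segment path with barrier at most $2b$. ∎

## C Proofs for modes that two segments cannot connect

**Proof of Theorem 3 for $d=2$.** Take the data $(x,y)=(1,1)$ and $(-1,-1)$. Let $s\in\{\pm1\}^h$ have equally many entries of each sign. Put
$$A_1=s/\sqrt h,\qquad A_2=2s^\top/\sqrt h,\qquad\theta^B=-\theta^A .$$
Both networks compute $\phi(x)-\phi(-x)=x$. They have $c=\kappa=1/\mu_*=\sqrt2$ and $F=1$. Condition (3) is trivial because $M^{2,2}$ is the identity.

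For any $\theta=(W_1,W_2)$, define the quadratic form $\Phi(\theta)=W_2W_1/2$. Since $f_\theta(1)-f_\theta(-1)=W_2W_1$, we have $L(f_\theta)\ge|\Phi(\theta)-1|$. For any bend $C$, the parallelogram law gives
$$\Phi\Big(\frac{C+\theta^A}2\Big)+\Phi\Big(\frac{C-\theta^A}2\Big)=\frac{\Phi(C)+\Phi(\theta^A)}2=\frac{\Phi(C)+1}2 .$$
The two points on the left are the midpoints of the two segments. If the barrier is $b$, then $2(1-b)\le(2+b)/2$. Hence $b\ge2/5$. ∎

**Proof of Theorem 3 for $d\ge3$.** Split each hidden layer into two halves. Let $e$ and $e'$ be their indicator vectors, normalized to unit length. Put
$$A_1=[\,e\ \ e'\,],\qquad A_i=(e-e')(e-e')^\top\ \ (1<i<d),\qquad A_d=(e+e')^\top,$$
$$B_1=2^{1-d}[\,e'\ \ e\,],\qquad B_i=2A_i\ \ (i\ge2).$$
The inputs are $(1,-1)$, $(1,-2)$, $(-1,1)$ and $(-2,1)$, all with label 1. For each network and input, exactly one half is active, and it is the same half in every hidden layer. Both networks output 1.

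*Noise stability.* Direct computation gives $\mu_i=1/\sqrt2$ for $i\ge2$, $c\le\sqrt5$ and $\kappa=\sqrt2$. Consider $\theta^A$ on an input whose active half is $e$. For $2\le i<j$ we have $J^{i,j}=x^je^\top$ and $\|x^i\|=\sqrt2$, so $\mu_{i\to}\ge1/\sqrt2$. The other cases follow by symmetry and rescaling.

Within each half, the columns of every layer $i\ge2$ are equal. So under any mask, $\hat x_i^j(t)$ is a nonnegative multiple of $x^j$. Thus (4) holds and the left side of (3) is zero.

*First order.* Let $C$ be the bend, and put
$$u=C_1^\top e\in\mathbb R^2,\qquad\tau=\sum_{1<i<d}e^\top C_ie+C_de,\qquad\omega=2^{d-1}.$$
No hidden pre-activation of either endpoint vanishes, so we may differentiate $f_{(1-t)\theta+tC}(x)$ at $t=0$. We do so for $\theta=\theta^A$ on the first two inputs, and for $\theta=\theta^B$ on the last two. In all four cases the active half is $e$. The derivatives are
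$$\begin{aligned}
\rho_1&=u_1-u_2+\tau-d,&\rho_3&=\omega(-u_1+u_2)+\tau/2-d,\\
\rho_2&=u_1-2u_2+\tau-d,&\rho_4&=\omega(-2u_1+u_2)+\tau/2-d .
\end{aligned}$$
Let $\rho=\max_j|\rho_j|$. Taking differences gives $|u_2|\le2\rho$ and $\omega|u_1|\le2\rho$. The formulas for $\rho_1$ and $\rho_3$ then give $|\tau-d|\le5\rho$ and $|\tau-2d|\le(6+4\omega)\rho$. Therefore
$$\rho\ge\rho_0:=\frac d{11+4\omega}.\tag{11}$$

*Second order.* We show that the linear approximation is accurate uniformly in $h$. In this paragraph, constants depend only on $d$. Let $(W_i)$ be either endpoint, with pre-activations $x^i$, and let $0\le t\le1/R$. Let $x^i+\delta^i$ be the pre-activations at position $t$ on its segment. Since $\|C_i-W_i\|=O(R)$, induction gives $\|\delta^i\|=O(tR)$.

For $i<d$ put $\xi^i=\phi(x^i+\delta^i)-\phi(x^i)-\phi'(x^i)\odot\delta^i$. A coordinate $\xi_a^i$ vanishes unless $|\delta_a^i|\ge|x_a^i|$, and always $|\xi_a^i|\le|\delta_a^i|$. Hence $|\xi_a^i|\le|\delta_a^i|^2/|x_a^i|$.

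Every $|x_a^i|$ is $\Omega(h^{-1/2})$, and every column of $W_{i+1}$ has norm $O(h^{-1/2})$. It follows that $\|W_{i+1}\xi^i\|=O(\|\delta^i\|^2)=O(t^2R^2)$. Thus
$$\delta^{i+1}=W_{i+1}\big(\phi'(x^i)\odot\delta^i\big)+t(C_{i+1}-W_{i+1})\phi(x^i)+O(t^2R^2).$$
Also $\delta^1$ is exactly linear in $t$. By induction, the output differs from its linear approximation by at most $a_dt^2R^2$, for some $a_d\ge1$.

Take $t=\rho_0/(2a_dR^2)\le1/R$. By (11), on one of the two segments some input has error at least $\rho_0t-a_dt^2R^2=\rho_0t/2$. There are four inputs, so the loss at that point is at least $\rho_0^2/(16a_dR^2)$. ∎

## D Tools

The proof of Lemma 3 uses the following dimension-free form of Azuma's inequality.

**Lemma 7 (Pinelis, 1994, Theorem 3.5, Euclidean case).** *Let $X_1,\dots,X_n$ be a martingale difference sequence in a Euclidean space. Suppose $\|X_k\|\le b_k$ almost surely, for constants with $\sum_kb_k^2\le b^2$. Then for all $\lambda>0$,*
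$$\Pr\Big[\Big\|\sum_kX_k\Big\|>\lambda b\Big]\le2e^{-\lambda^2/2}.$$
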